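\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\pf}[1]{\medskip\noindent{\sc Proof of #1.}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\bf Trace Pursuit beyond Normality: Dimension-Free Exhaustiveness for Log-Concave Predictors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The theory of trace pursuit imposes linearity conditions on the predictors, and it assumes that the trace cannot overlook an active predictor. We replace both requirements by shape constraints. Suppose the predictor distribution is log-concave with a Lipschitz score, and the slice probabilities of the response are log-concave. We construct a second-order kernel whose trace bounds the dependence of the sliced response on any set of omitted directions. The bound has the optimal exponent $1/2$. It does not involve the number of predictors, the structural dimension or the smoothness of the link. Under a further curvature condition, predictors of importance $\delta$ are selected exactly from order $\delta^{-4}\log p$ observations, which is the minimax order. The main tool is a dimension-free $L^1$ stability theorem for the Brascamp--Lieb variance inequality.
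\end{abstract}

\section{Introduction}

In a regression with many predictors, the link function is often too complicated to estimate even after the inactive predictors have been removed. One may still hope to learn which predictors matter. Let $X=(x_1,\ldots,x_p)^T$ be the predictor and $Y$ the response. Model-free variable selection looks for the smallest index set $\cA$ such that $Y$ is independent of $X$ given $X_\cA$. Sufficient dimension reduction looks for the smallest subspace $\cS$ such that $Y$ is independent of $X$ given the projection $P_\cS X$. The standard tools are kernel matrices built from inverse moments, as in sliced inverse regression (SIR; Li, 1991), sliced average variance estimation (SAVE; Cook and Weisberg, 1991) and directional regression (Li and Wang, 2007).

Yu, Dong and Zhu (2014) turned these kernels into a selection method, trace pursuit. Under linearity and constant variance conditions, they showed that the trace stops growing once the working set contains $\cA$. Selection also needs the converse: if the trace has almost stopped growing, then almost nothing has been missed. They assume this converse as a signal condition, and they relate it to exhaustiveness. Their screening theory is for normal predictors, although their simulations suggest that normality is not essential. Signal conditions of this kind are restrictive. For SIR, the signal can decay rapidly with the structural dimension (Huang, Tian and Lin, 2023).

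Two lines of work bear on this problem. The first relaxes the conditions on $X$, either by modelling conditional means (Li and Dong, 2009) or by using the score function (Janzamin, Sedghi and Anandkumar, 2014; Babichev and Bach, 2018). The resulting kernels lie in the central subspace, but a further condition is needed for them to cover it. Diakonikolas, Kane and Ma (2026) treat multi-index models with log-concave predictors through moments of higher degree.

The second line derives coverage from convexity. Vempala (2010) recovered the subspace of a convex class from second moments of normal predictors. Xu, Chen and Lafferty (2016) screened variables in convex regression with a sample size polynomial in $|\cA|$. For symmetric convex sets and normal $X$, De, Nadimpalli and Servedio (2026, Conjecture 2) conjectured that a direction with almost unchanged variance is almost irrelevant, uniformly in $p$. Related splitting theorems in Wasserstein distance are due to De Philippis and Figalli (2017) and Courtade and Fathi (2020).

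In this paper we prove the converse without normality, ellipticity or any linearity condition. Our kernel measures how far three identities for the score fail within a slice. Compared with the work above, the result (1) covers all log-concave predictor distributions with a Lipschitz score; (2) allows discontinuous links, such as indicators of arbitrary convex sets; (3) controls any number of omitted directions by one trace, in $L^1$ and with no dimensional factor; (4) yields the signal conditions of Yu, Dong and Zhu (2014) for their own SAVE and directional regression statistics, for a class of independent nonnormal predictors.

Section 2 introduces the kernel and the trace inequality. Section 3 gives the stability theorem behind it. Section 4 treats selection and its optimal sample size, and Section 5 discusses limitations. All proofs are in the Appendix.

\section{Principle of the score-based trace}

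\subsection{Some preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The Poincar\'e constant of a distribution is the smallest $\Lambda$ such that $\var(g)\le\Lambda E|\nabla g|^2$ for all smooth $g$.

Fix subsets $I_1,\ldots,I_H$ of the sample space of $Y$, typically disjoint classes or nested half-lines. Put $R_h=1\{Y\in I_h\}$, $p_h=E(R_h)$ and $f_h(x)=E(R_h\mid X=x)$. From now on, $\cA$ and $\cS_0$ are the smallest index set and the smallest subspace through which all the $f_h$ depend on $x$. For disjoint or nested $I_h$, these are the active set and the central subspace of the sliced response. Let $\kappa\ge1$ and $0<\theta\le1$.

\begin{itemize}
\item[(C1)] $X$ has density $\mu=e^{-W}$ with $W$ smooth and $0\preceq\nabla^2W\preceq\kappa I$. Its Poincar\'e constant is at most $\kappa$.
\item[(C2)] Each $f_h$ is log-concave, and $p_h\ge\theta$.
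\end{itemize}

For normal $X$, (C1) says that the eigenvalues of $\var(X)$ lie in $[\kappa^{-1},\kappa]$. It also covers independent logistic predictors and their well-conditioned linear images. It covers Markov random fields of bounded degree with uniformly convex site potentials and convex interactions, all with bounded second derivatives. By the recent proof of the Kannan--Lov\'asz--Simonovits conjecture (see Bizeul, Klartag and Lehec, 2026), the Poincar\'e requirement amounts to a bound on the largest eigenvalue of $\var(X)$. Our proofs do not use that result.

Condition (C2) holds for the half-lines $(-\infty,y]$ when $Y$ is an increasing transformation of $g(X)+\epsilon$, where $g$ is convex and the independent error $\epsilon$ has a log-concave density. It holds when $Y$ is a quasi-convex function of $X$, and for every class of a multinomial logit model. It also holds for a class defined by any convex set, such as an intersection of arbitrarily many half-spaces.

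\subsection{The trace inequality}

The score satisfies $E\nabla W=0$, $E\nabla^2W=\var(\nabla W)$ and $\cov(X,\nabla W)=I$. We record the failure of these identities given $Y\in I_h$:
\begin{align*}
a_h&=E(\nabla W\mid Y\in I_h),\\
\Gamma_h&=E(\nabla^2W\mid Y\in I_h)-\var(\nabla W\mid Y\in I_h),\\
B_h&=I-\cov(X,\nabla W\mid Y\in I_h).
\end{align*}
Define the kernels
\[
M^0=\sum_{h=1}^Hp_h^2(\Gamma_h+a_ha_h^T),\qquad M=M^0+\sum_{h=1}^Hp_h^2B_h^TB_h .
\]
For standard normal $X$ we have $\Gamma_h=B_h=I-\var(X\mid Y\in I_h)$. In that case $a_ha_h^T$ and $B_h^TB_h$ are the summands of the SIR and SAVE kernels.

\begin{theorem}\label{th:main}
Assume (C1) and (C2). There is an absolute constant $c_0$ such that the following hold.
\begin{enumerate}
\item Each $\Gamma_h$ is positive semidefinite. For every $h$ and every matrix $P$ with $p$ columns,
\begin{equation}\label{eq:main}
E|P\nabla f_h(X)|\le(2\kappa/\theta)^{c_0}\,\{\tr(PMP^T)\}^{1/2}.
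\end{equation}
\item The column space of $M$ is exactly $\cS_0$.
\end{enumerate}
\end{theorem}

If $f_h$ is not smooth, the left side of (\ref{eq:main}) is the total variation of the distributional derivative, weighted by $\mu$. For an indicator it is a surface integral. Thus a matrix of inverse moments controls the gradient of an unknown nonparametric function.

The term $B_h$ and the bound on $\nabla^2W$ are both needed. Take independent predictors with a smooth log-concave density that is constant on $[-1,1]$ and has mass at most $1/p$ outside. Let $f_1$ be the indicator of $[-1+1/p,1-1/p]^p$, so that $p_1\ge1/16$. Then $a_1=0$, $\Gamma_1=0$ and $B_1=I$, so $M^0$ detects nothing. For $P=p^{-1/2}(1,\ldots,1)$, the left side of (\ref{eq:main}) is at least $\sqrt p/16$, although the trace and the Poincar\'e constant are bounded.

\subsection{The trace gap and the loss of sufficiency}

For a subspace $\cS$, define the loss from discarding the other directions by
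\[
\Delta(\cS)=\max_hE\,|f_h(X)-E\{f_h(X)\mid P_\cS X\}|.
\]
For an index set $\cF$, let $\Delta(\cF)$ be the loss of the corresponding coordinate subspace. The next condition rules out flat densities like the one above.

\begin{itemize}
\item[(C3)] Either (i) $\nabla^2W\succeq\kappa^{-1}I$, or (ii) the predictors are independent and $E(\nabla^2W\mid Y\in I_h)\succeq\kappa^{-1}I$ for each $h$.
\end{itemize}

Independent logistic predictors satisfy (ii) with $\kappa$ depending only on $\theta$.

\begin{theorem}\label{th:gap}
Assume (C1)--(C3). Let $\cS$ be any subspace in case (i), or any coordinate subspace in case (ii). Then, for an absolute constant $c_1$,
\[
\Delta(\cS)\le(2\kappa/\theta)^{c_1}\{\tr(M^0)-\tr(P_\cS M^0)\}^{1/2}.
\]
\end{theorem}

The exponent cannot be improved. For standard normal $X$, $f_1=1\{x_1\cos\alpha+x_2\sin\alpha\le0\}$ and $\cF=\{1\}$, the loss is of order $\alpha$ and the trace gap is of order $\alpha^2$. The setting of De, Nadimpalli and Servedio (2026) is the special case in which $X$ is normal, $f_1$ is the indicator of a symmetric convex set and $\cS$ is a hyperplane.

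\section{Stability of the Brascamp--Lieb inequality}

Let $\Psi$ be smooth and convex, $g$ bounded and Lipschitz, and $N$ bounded and measurable. We call $(g,N)$ \emph{admissible for $\Psi$} if, almost everywhere,
\begin{equation}\label{eq:adm}
N+2v^T\nabla g+v^T\nabla^2\Psi\,v\ge0\quad\mbox{for all }v\in\R^p.
\end{equation}
When $\nabla^2\Psi$ is invertible, this means $N\ge\nabla g^T(\nabla^2\Psi)^{-1}\nabla g$. For a density $\nu=e^{-Q}$, put
\[
D=E_\nu N-\var_\nu(g),\qquad m=E_\nu|g-E_\nu g|.
\]
The inequality of Brascamp and Lieb (1976) says that $D\ge0$ if $(g,N)$ is admissible for $Q$. Its extremal functions are $v^T\nabla Q$, up to constants. Machado and Ramos (2025) bounded the $L^1$ distance to these extremals by a multiple of $\sqrt D$, with a constant depending on the dimension. The dimension can be removed whenever $\nu$ lies below a multiple of a density satisfying (C1), however sharp the edges of $\nu$ are.

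\begin{theorem}\label{th:BL}
Let $\mu$ satisfy (C1). Let $\nu=e^{-Q}$ be a probability density with $\nu\le\mu/\theta$, where $Q$ is smooth and convex with bounded Hessian. If $(g,N)$ is admissible for $Q$, then
\[
m\le(2\kappa/\theta)^{c_2}\{\sqrt D+|\cov_\nu(X,g)|\},
\]
where $c_2$ is an absolute constant.
\end{theorem}

The bounds on $g$, $N$ and $\nabla^2Q$ are qualitative and do not enter the conclusion. The covariance term accounts for the extremal functions.

The proof uses the fact that $(|g|,N)$ is admissible whenever $(g,N)$ is. For centered $g$, the deficit of the new pair is $D+m^2$. Combined with a transport identity, this proves a bound with a small constant when $\nu$ is close to $\mu$ in entropy. We then reveal $X$ through noisy observations, a small amount of entropy at a time, in the spirit of stochastic localization (Eldan, 2013). At each step, some outcome increases $\theta$ by a fixed factor and reduces $m/\sqrt D$ by at most a fixed factor.

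\section{The trace pursuit algorithm}

Define the importance of $x_j$ by $\delta_j=\Delta(\{1,\ldots,p\}\setminus j)$, and let $\delta=\min_{j\in\cA}\delta_j$. First suppose $W$ is known, as in the model-X framework of Cand\`es et al.\ (2018). We have
\begin{equation}\label{eq:M0}
M^0=\sum_h\big[p_hE\{R_h(\nabla^2W-\nabla W\nabla W^T)\}+2E(R_h\nabla W)E(R_h\nabla W)^T\big].
\end{equation}
Given $n$ independent observations, let $\hat M^0$ be obtained by replacing each expectation, including $p_h$, by a sample mean. Adding $j$ to a working set raises the trace by $T_j=M^0_{jj}$, whatever the working set. So a single pass is enough.

\begin{enumerate}
\item[(a)] {\it Trace increments.} Compute $\hat T_j=\hat M^0_{jj}$ for $j=1,\ldots,p$.
\item[(b)] {\it Addition.} Return $\hat\cA=\{j:\hat T_j>C_1(\log p/n)^{1/2}\}$.
\end{enumerate}

Here $p\ge2$, and $C_1$ is a sufficiently large constant depending on $\kappa$ and $H$. In the next two theorems, $c$ and $C$ depend only on $\kappa$, $\theta$ and $H$.

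\begin{theorem}\label{th:sel}
Assume (C1)--(C3).
\begin{enumerate}
\item If $n\ge C\delta^{-4}\log p$, then $\Pr(\hat\cA=\cA)\ge1-1/p$.
\item In case (i), let $\hat\cS$ be spanned by the leading $q=\dim\cS_0$ eigenvectors of $\hat M^0$. If $n\ge p$, then $\Delta(\hat\cS)\le C(q^2p/n)^{1/4}$ with probability at least $1-e^{-p}$.
\end{enumerate}
\end{theorem}

Part 1 involves no bound on $|\cA|$, and part 2 involves no eigenvalue gap. For independent predictors, $W$ need not be known, because ordinary inverse moments suffice. Put
\[
T_j^*=\sum_h\big[\,|E(x_jR_h)|+|E\{(x_j^2-1)R_h\}|\,\big].
\]

\begin{theorem}\label{th:ind}
Assume (C1), (C2) and (C3)(ii), with $E(x_j)=0$ and $\var(x_j)=1$.
\begin{enumerate}
\item $T_j^*\ge c\delta_j^2$ for all $j$, and $T_j^*=0$ for $j\notin\cA$. If also $n\ge\log^3p$, then part 1 of Theorem \ref{th:sel} holds with the sample version of $T_j^*$ in place of $\hat T_j$.
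\item Suppose each $I_h$ is a union of the slices used by Yu, Dong and Zhu (2014). Then their SAVE and directional regression kernels satisfy $\tr(M_{\cF\cup j})-\tr(M_\cF)\ge c\delta_j^8$ for all $\cF$ and all $j\notin\cF$.
\end{enumerate}
\end{theorem}

The sample size in Theorem \ref{th:sel} is of the best possible order.

\begin{theorem}\label{th:low}
There are absolute constants $c,\delta_0>0$ with the following property. Suppose $\delta\le\delta_0$, $p\ge\delta^{-3}$, $\log\log p\le\delta^{-1/2}$ and $n\le c\delta^{-4}\log p$. Then every selection rule fails to return $\cA$ with probability at least $1/2$ in some model with $X\sim N(0,I)$ and $Y=1\{X\in K\}$, where $K$ is convex, $\Pr(Y=1)\ge1/4$ and $\delta_j\ge\delta$ for all $j\in\cA$.
\end{theorem}

\section{Discussions}

Under (C1) and (C2), a small trace implies that little dependence has been missed. Normality plays no part in this. It is replaced by log-concavity and a Lipschitz score.

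The results have three limitations. First, the exponents $c_0$, $c_1$ and $c_2$ given by the proof are very large, so the theorems describe rates and not practical constants. We have not determined the best dependence on $\kappa$ and $\theta$. Second, for dependent predictors the kernel uses the score, and we have not studied its estimation. Third, (C2) is a real restriction. It does not cover links such as $x_1x_2$.

\section{Appendix: Proofs}

For a smooth log-concave density $\nu=e^{-Q}$ and a vector field $V$, let
\[
\dv_\nu V=\dv V-V^T\nabla Q,\qquad \|V\|_\nu^2=E_\nu(|V|^2+\|\nabla V\|^2).
\]
Integration by parts gives $E_\nu(g\,\dv_\nu V)=-E_\nu(V^T\nabla g)$ and
\begin{equation}\label{eq:div}
E_\nu(\dv_\nu V)^2=E_\nu[\tr\{(\nabla V)^2\}+V^T\nabla^2Q\,V].
\end{equation}
This holds for smooth compactly supported $V$. By approximation, it holds for bounded Lipschitz $V$ when $\nabla^2Q$ is bounded. We use the following known facts.

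\begin{itemize}
\item[(F1)] The functions $\dv_\nu\nabla\varphi$, $\varphi\in C_c^\infty$, are dense among the centered functions in $L^2(\nu)$ (Cordero-Erausquin, Fradelizi and Maurey, 2004).
\item[(F2)] If $\nabla^2W\preceq2I$ and $\nabla^2Q\succeq I/2$, the Brenier map $T$ from $e^{-W}$ to $e^{-Q}$ is Lipschitz with $0\preceq\nabla T\preceq2I$ (Caffarelli, 2000; in this form, Chewi and Pooladian, 2023).
\item[(F3)] A log-concave law with Poincar\'e constant $\Lambda$ satisfies $E|g-Eg|\le C\sqrt\Lambda E|\nabla g|$. Two log-concave laws at total variation distance at most $1-\theta$ have Poincar\'e constants within a factor $C\theta^{-5}$ of each other. Here $C$ is absolute (Milman, 2009).
\item[(F4)] Marginals of log-concave functions are log-concave. If $\nabla^2Q\succeq\lambda I$, the Poincar\'e constant of $e^{-Q}$ is at most $1/\lambda$ (Brascamp and Lieb, 1976).
\end{itemize}

Let $g\in L^2(\nu)$ be locally Lipschitz. By (F1), there is a sequence of smooth compactly supported gradient fields $V$ with $\dv_\nu V\to g-E_\nu g$ in $L^2(\nu)$. We call them \emph{fields for $g$}, and $o(1)$ refers to this sequence. They satisfy $E_\nu V=-\cov_\nu(X,g)+o(1)$. Expanding $E_\nu(\dv_\nu V-g+E_\nu g)^2$ with (\ref{eq:div}) gives
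\begin{equation}\label{eq:boch}
E_\nu(\|\nabla V\|^2+2V^T\nabla g+V^T\nabla^2Q\,V)=-\var_\nu(g)+o(1).
\end{equation}
Hence, if (\ref{eq:adm}) holds,
\begin{equation}\label{eq:energy}
E_\nu\{\|\nabla V\|^2+V^T\nabla^2(Q-\Psi)V\}\le D+o(1).
\end{equation}
In particular $D\ge0$ when $Q-\Psi$ is convex, and this does not require $g$ to be bounded. Finally, replacing $v$ by $\pm v$ in (\ref{eq:adm}) shows that $(|g|,N)$ is admissible whenever $(g,N)$ is.

\subsection{Proofs of Theorems in Section 2}

These proofs use Theorem \ref{th:BL}, which is proved independently in the next part.

\pf{Theorem \ref{th:main}}
Fix $h$. First let $f_h=e^{-U}$, where $U\ge0$ is smooth and convex with bounded derivatives. The conditional density $\nu=f_h\mu/p_h$ is at most $\mu/\theta$, and its potential is $Q=U+W+\log p_h$. For $u\in\R^p$, put $g=\partial_uU$ and $N=\partial_u^2U$. With $\Psi=U$, the left side of (\ref{eq:adm}) equals $(u+v)^T\nabla^2U(u+v)$. So $(g,N)$ is admissible for $U$, and hence for $Q$.

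Differentiate the logarithm of
\[
\int f_h(x+tu)e^{-W(x)}dx=\int f_h(x)e^{-W(x-tu)}dx
\]
twice at $t=0$. This gives $E_\nu g=-u^Ta_h$ and $D=u^T\Gamma_hu$. In particular $\Gamma_h\succeq0$. Since $\cov_\nu(X,\partial_uQ)=u$, we also have $\cov_\nu(X,g)=B_hu$. By Theorem \ref{th:BL},
\[
E|\partial_uf_h|=p_hE_\nu|g|\le\sqrt3\,(2\kappa/\theta)^{c_2}\,p_h\{u^T(\Gamma_h+a_ha_h^T+B_h^TB_h)u\}^{1/2}.
\]
Take $u=P^TG$ with $G$ standard normal, and average over $G$. The left side becomes $(2/\pi)^{1/2}E|P\nabla f_h|$. Jensen's inequality on the right gives (\ref{eq:main}), with only the $h$th summand of $M$.

For general $f_h$, replace $-\log f_h$ by its infimal convolution with $k|\cdot|$ and mollify at scale $k^{-2}$. The resulting functions are of the above form, take values in $(0,1]$ and converge to $f_h$ almost everywhere. Since $\nabla W$ grows at most linearly, $p_h$, $a_h$, $\Gamma_h$ and $B_h$ converge. Total variation is lower semicontinuous. This proves part 1.

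If $Mu=0$, part 1 with $P=u^T$ shows that every $f_h$ is invariant along $u$. Conversely, under such invariance $Ef_h(X+tu)$ and $E\{Xf_h(X+tu)\}$ are constant in $t$. Differentiating gives $u^Ta_h=0$, $u^T\Gamma_hu=0$ and $B_hu=0$. So the null space of $M$ is $\cS_0^\perp$.
\eop

\pf{Theorem \ref{th:gap}}
Take $f_h$, $\nu$ and $(g,N)$ as in the smooth case above. Since $\theta\nu\le\min(\mu,\nu)$, (F3) shows that $\nu$ has Poincar\'e constant at most $\Lambda=C\kappa\theta^{-5}$. Let $V$ be fields for $g$, and put $v=E_\nu V=-B_hu+o(1)$. By (\ref{eq:energy}) with $\Psi=U$,
\[
v^TE_\nu(\nabla^2W)v\le2E_\nu(V^T\nabla^2W\,V)+2\kappa E_\nu|V-v|^2\le2(1+\kappa\Lambda)u^T\Gamma_hu+o(1).
\]
Thus $B_h^TE_\nu(\nabla^2W)B_h\preceq2(1+\kappa\Lambda)\Gamma_h$, and this passes to general $f_h$. By (C3), $M\preceq\{1+2\kappa(1+\kappa\Lambda)\}M^0$.

The conditional laws of $X$ given $P_\cS X$ are log-concave with Poincar\'e constant at most $\kappa$. In case (i) this follows from (F4). In case (ii) they are marginals of $\mu$. By (F3), applied to the smooth approximations,
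\[
E|f_h-E(f_h\mid P_\cS X)|\le C\sqrt\kappa\,E|(I-P_\cS)\nabla f_h|.
\]
Now use (\ref{eq:main}) with $P=I-P_\cS$ and pass to the limit.
\eop

\subsection{Proof of the Theorem in Section 3}

In this part, $c$ and $C$ are absolute constants, and $\KL(\nu|\mu)=E_\nu\log(\nu/\mu)$.

\begin{lemma}\label{l:tr}
Let $\mu=e^{-W}$ and $\nu=e^{-Q}$ be smooth densities with $I\preceq\nabla^2W\preceq2I$ and $\nabla^2Q\succeq I/2$. For every smooth compactly supported field $V$ and every function $\omega$ with $|\omega|\le1$,
\[
|E_\nu(\omega\,\dv_\mu V)|\le\big[2\{\var_\nu(\omega)\}^{1/2}+\{8\KL(\nu|\mu)\}^{1/2}\big]\|V\|_\nu .
\]
\end{lemma}

\pf{Lemma \ref{l:tr}}
Let $T$ be the map in (F2). We begin with the entropy computation of Cordero-Erausquin (2002). The change of variables formula, the bound $\nabla^2W\succeq I$ and integration by parts give
\begin{align*}
\KL(\nu|\mu)&=E_\mu\{W(T)-W(x)-\log\det\nabla T\}\\
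&\ge E_\mu\{\tfrac12|T-x|^2+\tr(\nabla T-I)-\log\det\nabla T\}\\
&\ge\tfrac18E_\mu(4|T-x|^2+\|\nabla T-I\|^2).
\end{align*}
The last step uses $\lambda-1-\log\lambda\ge(\lambda-1)^2/8$ on $(0,2]$. By the chain rule,
\[
(\dv_\mu V)\circ T=\dv_\mu(V\circ T)+\tr\{\nabla V(T)(I-\nabla T)\}+\{\nabla W(x)-\nabla W(T)\}^TV(T).
\]
The first term on the right has mean zero under $\mu$. By (\ref{eq:div}), its second moment is at most $4\|V\|_\nu^2$. By the Cauchy--Schwarz inequality, the other two terms together have $L^1(\mu)$ norm at most $\{8\KL(\nu|\mu)\}^{1/2}\|V\|_\nu$. Multiply by $\omega\circ T$ and integrate.
\eop

Call two probability densities
\[
\mu=e^{-|x|^2/2-\Psi_0},\qquad\nu=e^{-|x|^2/2-\Psi}
\]
an \emph{$\epsilon$-pair} if $\Psi_0$ and $\Psi$ are smooth and convex with bounded Hessians, and $\nabla^2\Psi_0\preceq\epsilon I$. Put $U=\Psi-\Psi_0$. Then $\nu=e^{-U}\mu$ and $\nabla^2U\succeq\nabla^2\Psi-\epsilon I$.

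\begin{lemma}\label{l:small}
There is an absolute $\eta\in(0,1)$ with the following property. If $(\mu,\nu)$ is an $\eta$-pair with $\KL(\nu|\mu)\le\eta$, and $(g,N)$ is admissible for $\Psi$, then $m\le\sqrt D/100$.
\end{lemma}

\pf{Lemma \ref{l:small}}
Assume $E_\nu g=0$. We will choose $\beta\ge10$ large, and then $\eta\le1/(2\beta)$ small. By Pinsker's inequality, $E_\mu|e^{-U}-1|\le\sqrt{2\eta}$. So for fixed $\beta$, the event $|U|>1/(2\beta)$ has probability tending to zero with $\eta$ under both measures, uniformly over pairs. In particular we may assume
\begin{equation}\label{eq:bulk}
\mu(U>1/\beta)\le e^{-6}/\beta .
\end{equation}

{\it Step 1: reweighted measures.} Let $w=e^{-\psi}$ be a function on $\R$, with $\psi$ smooth and convex, $0\le\psi'\le\beta$, $\psi''$ bounded and $E_\mu w(U)<\infty$. Let $\nu_w$ be the density proportional to $w(U)\mu$, with expectation $E_w$. The Hessian of its potential is at least
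\[
\tfrac12I+\psi'(U)\nabla^2\Psi+\psi''(U)\nabla U\nabla U^T.
\]
Define the linear functional
\[
\cL(w)=-E_\mu\{w'(U)N+w''(U)g^2\}.
\]
Then $\cL(w)/E_\mu w=E_w\{\psi'N+(\psi''-\psi'^2)g^2\}$, and $\cL(w)=D$ for $w(U)=e^{-U}$.

Let $\tilde g$ be either $g$ or $|g|$, and put $m_w=E_w(\psi'\tilde g)$. Let $V$ be fields for $\psi'(U)\tilde g$ under $\nu_w$. Add $E_w(\psi'N+\psi''g^2)$ to both sides of (\ref{eq:boch}) and use (\ref{eq:adm}). This gives
\begin{equation}\label{eq:key}
E_w\{\psi''(\tilde g+V^T\nabla U)^2\}+\tfrac12\|V\|_{\nu_w}^2\le\frac{\cL(w)}{E_\mu w}+m_w^2+o(1).
\end{equation}

{\it Step 2: smoothed level sets of large measure.} Take $\tilde g=|g|$ and
\[
w_t(U)=\{1+e^{\beta(U-t)}\}^{-1},\qquad\pi_t=1-E_\mu w_t(U).
\]
Here $\psi'=\beta(1-w_t)$ and $\psi''=\beta^2w_t(1-w_t)$. Hence $E_w(\psi'^2/\psi'')=\pi_t/(1-\pi_t)$. Since $w_t\le1$, we also have $\KL(\nu_w|\mu)\le\pi_t/(1-\pi_t)$. The identity $E_w\dv_{\nu_w}V=0$ yields
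\[
m_w=E_w\{\psi'(|g|+V^T\nabla U)\}-E_w\dv_\mu V.
\]
Apply the Cauchy--Schwarz inequality to the first term, and Lemma \ref{l:tr} with $\omega=1$ to the second. Together with (\ref{eq:key}), this gives
\[
m_w^2\le\frac{17\pi_t}{1-\pi_t}\Big\{\frac{\cL(w_t)}{1-\pi_t}+m_w^2\Big\}.
\]
Since $E_\mu|w_t'(U)g|=(1-\pi_t)m_w$, we conclude that
\begin{equation}\label{eq:large}
\{E_\mu|w_t'(U)g|\}^2\le40\,\pi_t\,\cL(w_t)\quad\mbox{if }\pi_t\le1/40.
\end{equation}

{\it Step 3: the region $U\ge-1/\beta$.} Put
\[
w_+=\int_{7/\beta}^\infty e^{-t}w_t\,dt,\qquad w_-=\int_{-\infty}^{7/\beta}e^{-t}w_t\,dt,\qquad b=E_\mu|w_+'(U)g|.
\]
Then $w_+(U)+w_-(U)=c_\beta e^{-U}$, where $c_\beta=(\pi/\beta)/\sin(\pi/\beta)\le2$.

By (\ref{eq:bulk}), $\pi_t\le e^{-6}/\beta+e^{1-\beta t}$. So $\pi_t\le1/40$ for $t\ge7/\beta$, and $\int_{7/\beta}^\infty e^{-t}\pi_t\,dt\le2e^{-6}/\beta$. Integrating the square root of (\ref{eq:large}) and using the Cauchy--Schwarz inequality gives $b^2\le80e^{-6}\cL(w_+)/\beta$. Thus $\cL(w_+)\ge5\beta b^2$.

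The function $w_-$ is decreasing, is log-concave by (F4), and satisfies $|w_-'|\le\beta w_-$ and $|w_-''|\le\beta^2w_-$. So (\ref{eq:key}) applies to it with $\tilde g=g$, and gives
\[
\cL(w_-)\ge-\{E_\mu(w_-'g)\}^2/E_\mu w_-.
\]
Since $E_\nu g=0$, we have $|E_\mu(w_-'g)|=|E_\mu(w_+'g)|\le b$. Restricting to $U\le1/\beta\le t\le7/\beta$ shows that $E_\mu w_-\ge1/\beta$. Therefore $\cL(w_-)\ge-\beta b^2$.

Adding the two bounds gives $c_\beta D\ge4\beta b^2$. For $U\ge-1/\beta$, the substitution $z=\beta(t-U)$ gives
\[
|w_+'(U)|\ge e^{-U}\int_8^\infty e^{-z/\beta}\frac{e^z}{(1+e^z)^2}\,dz\ge ce^{-U}.
\]
Hence
\begin{equation}\label{eq:low}
E_\nu(|g|;\,U\ge-1/\beta)\le C(D/\beta)^{1/2}.
\end{equation}

{\it Step 4: the region $U<-1/\beta$.} Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ below $-1/\beta$ and equal to $0$ above $-1/(2\beta)$. Put
\[
\omega(t)=\chi(t)-e^t\int_t^\infty\chi(s)e^{-s}ds.
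\]
Then $|\omega|\le1$, and $\omega$ vanishes above $-1/(2\beta)$. Let $V$ be fields for $|g|$ under $\nu$. By (\ref{eq:energy}), $\|V\|_\nu^2\le D+m^2+o(1)$. Write $\dv_\nu V=\dv_\mu V-V^T\nabla U$, and integrate the last term by parts under $\mu$. This gives
\[
E_\nu\{\chi(U)\dv_\nu V\}=E_\nu\{\omega(U)\dv_\mu V\}.
\]
The left side tends to $E_\nu\{\chi(U)(|g|-m)\}$. With $\iota=\nu\{U<-1/(2\beta)\}$, Lemma \ref{l:tr} yields
\[
E_\nu(|g|;\,U<-1/\beta)\le\iota m+(2\sqrt\iota+\sqrt{8\eta})(\sqrt D+m).
\]
Add this to (\ref{eq:low}). Choosing $\beta$ large and then $\eta$ small gives $m\le\sqrt D/100$.
\eop

Fix this $\eta$, and put $\epsilon_0=\eta/6$.

\begin{lemma}\label{l:ind}
Let $(\mu,\nu)$ be an $\epsilon_0$-pair with $\nu\le\mu/\theta$, and let $(g,N)$ be admissible for $\Psi$. Then $m\le20\,\theta^{-C}\sqrt D$.
\end{lemma}

\pf{Lemma \ref{l:ind}}
We prove by induction on the integer $k\ge0$ that $\theta\ge e^{-k\eta/2}$ implies $m\le20^k\sqrt D$. Lemma \ref{l:small} covers the case $\KL(\nu|\mu)\le\eta$, which includes $k\le2$. So assume $\KL(\nu|\mu)>\eta$, $E_\nu g=0$ and $m\ge4\sqrt D$. By adding an arbitrarily small constant to $N$, we may also assume $D>0$.

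{\it Step 1: splitting.} For $s\in[0,1]$, write $x=\sqrt s\,\xi+\sqrt{1-s}\,z$. Give $(\xi,z)$ the density proportional to $\exp\{-|\xi|^2/2-|z|^2/2-\Psi(x)\}$. Then $x$ has law $\nu$. Let $\bar\nu$ be the law of $\xi$, and $\nu_\xi$ the law of $z$ given $\xi$. Define $\bar\mu$ and $\mu_\xi$ from $\Psi_0$ in the same way.

The ratio $e^{-\bar U}=\bar\nu/\bar\mu$ is at most $1/\theta$, and both densities are continuous in $s$. So $\KL(\bar\nu|\bar\mu)$ is continuous in $s$. It equals $0$ at $s=0$ and $\KL(\nu|\mu)$ at $s=1$. Fix $s\in(0,1)$ at which it equals $\eta$.

For each $\xi$, $(\mu_\xi,\nu_\xi)$ is an $\epsilon_0$-pair with $\nu_\xi\le\mu_\xi/\theta_\xi$, where $\theta_\xi=\theta e^{-\bar U(\xi)}$. As a function of $z$, the pair $(g,N)$ is admissible. Its mean and deficit are
\[
\bar g(\xi)=E(g\mid\xi),\qquad\bar N(\xi)=E(N\mid\xi)-\var(g\mid\xi).
\]
Write $\bar\nu=e^{-|\xi|^2/2-\bar\Psi}$, and let $\partial$ denote the derivative in $\xi$ along $v$. Differentiating under the integral gives
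\[
\bar N+2\partial\bar g+\partial^2\bar\Psi=E(N+2\partial g+\partial^2\Psi\mid\xi)-\var(g+\partial\Psi\mid\xi).
\]
The pair $(g+\partial\Psi,\,N+2\partial g+\partial^2\Psi)$ satisfies (\ref{eq:adm}) in $z$. So the right side is nonnegative by (\ref{eq:energy}). Thus $(\bar g,\bar N)$ is admissible for $\bar\Psi$, and its deficit under $\bar\nu$ is again $D$. The same formula with $g=N=0$, applied to $\Psi$ and to $\Psi_0$, shows that $(\bar\mu,\bar\nu)$ is an $\epsilon_0$-pair.

All of this also applies to $(|g|,N)$, whose deficit is $D+m^2$. By Lemma \ref{l:small},
\begin{equation}\label{eq:two}
E|\bar g|\le\frac{\sqrt D}{100},\qquad E\big|E(|g|\mid\xi)-m\big|\le\frac{\sqrt{D+m^2}}{100}.
\end{equation}

{\it Step 2: the conditional deficit.} Put $R=\sqrt D$. The pair
\[
\big((|\bar g|-R)_+,\ \bar N\,1\{|\bar g|>R\}\big)
\]
is admissible for $\bar\Psi$, so its deficit is nonnegative. Using $(|\bar g|-R)_+^2\ge\bar g^2-2R|\bar g|$ and $E\bar N=D+E\bar g^2$, we get
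\[
E(\bar N;\,|\bar g|\le R)\le D+2RE|\bar g|+(E|\bar g|)^2\le1.03D.
\]
By this bound, (\ref{eq:two}) and Markov's inequality, the following hold together with probability at least $0.9$:
\begin{equation}\label{eq:good}
|\bar g|\le\sqrt D,\qquad\bar N\le25D,\qquad E(|g|\mid\xi)\ge m/2.
\end{equation}

{\it Step 3: the gain in $\theta$.} Let
\[
F(t)=E_{\bar\nu}\exp\{-(\bar U-t)_+/\epsilon_0\}.
\]
Since $\nabla^2\bar U\succeq-\epsilon_0I$, the function $(\bar U-t)_+/\epsilon_0+|\xi|^2/2$ is a maximum of two convex functions of $(t,\xi)$. So $F$ is log-concave by (F4). It is also the continuous distribution function of $U'=\bar U-\epsilon_0\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. As in the usual proof of Gr\"unbaum's inequality, Jensen's inequality gives $\log F(EU')\ge E\log F(U')=-1$. Since $EU'\le E\bar U=-\eta$,
\[
e^{-1}\le F(-\eta)\le\bar\nu(\bar U\le-\eta/2)+e^{-3}.
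\]
So $\theta_\xi\ge\theta e^{\eta/2}$ with probability at least $0.3$.

Choose $\xi$ at which this bound and (\ref{eq:good}) both hold. The induction hypothesis gives
\[
m/4\le m/2-\sqrt D\le E(|g-\bar g|\mid\xi)\le20^{k-1}\sqrt{\bar N}\le5\cdot20^{k-1}\sqrt D.
\]
This completes the induction.
\eop

\pf{Theorem \ref{th:BL}}
By (F3), $\nu$ has Poincar\'e constant at most $\Lambda=C\kappa\theta^{-5}$. Assume $E_\nu g=0$, and put $D_1=D+|\cov_\nu(X,g)|^2$. As before, we may assume $m^2\ge D_1>0$.

Let $\xi=X+\sigma G$, where $X\sim\nu$, $G$ is an independent standard normal vector and $\sigma^2=\epsilon_0/\kappa$. Let $\bar\nu$ be the law of $\xi$, and $\nu_\xi$ the conditional law of $(X-\xi)/\sigma$. Define $\bar\mu$ and $\mu_\xi$ in the same way. Then $(\mu_\xi,\nu_\xi)$ is an $\epsilon_0$-pair, with $\Psi(z)=Q(\xi+\sigma z)$ up to a constant, and $(g,N)$ is admissible for this $\Psi$. Also $\nu_\xi\le\mu_\xi/\theta_\xi$, where $\theta_\xi=\theta\bar\nu(\xi)/\bar\mu(\xi)$. Define $\bar g$ and $\bar N$ as in the last proof.

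{\it Step 1: second moments.} For a smooth compactly supported field $V$, put $\bar V=E(V\mid\xi)$. Divergence commutes with convolution, so $E(\dv_\nu V\mid\xi)=\dv_{\bar\nu}\bar V$. Moreover $\nabla\bar V=\sigma^{-2}\cov(V,X\mid\xi)$. Given $\xi$, the law of $X$ has Poincar\'e constant at most $\sigma^2$. Applying this to each component of $V$ and to linear functions gives $\|\nabla\bar V\|^2\le E(\|\nabla V\|^2\mid\xi)$. Since $0\preceq-\nabla^2\log\bar\nu\preceq\sigma^{-2}I$, (\ref{eq:div}) and the Poincar\'e inequality for $\nu$ yield
\begin{equation}\label{eq:L2}
E\{E(\dv_\nu V\mid\xi)\}^2\le(1+\Lambda/\sigma^2)E_\nu\|\nabla V\|^2+\sigma^{-2}|E_\nu V|^2.
\end{equation}

For fields for $g$, we have $E_\nu\|\nabla V\|^2+|E_\nu V|^2\le D_1+o(1)$.

For fields for $|g|$, we have $E_\nu\|\nabla V\|^2\le2m^2+o(1)$ and $E_\nu|\dv_\nu V|\le2m+o(1)$. Let $e$ be the unit vector along $E_\nu V$. Let $\phi$ be $e^T(X-E_\nu X)$, truncated at $\pm2\sqrt\Lambda$. By Chebyshev's inequality, the truncation is inactive with probability at least $3/4$. Hence
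\[
\tfrac34|E_\nu V|-(\Lambda E_\nu\|\nabla V\|^2)^{1/2}\le E_\nu(V^T\nabla\phi)\le2\sqrt\Lambda\,E_\nu|\dv_\nu V|.
\]
So $|E_\nu V|\le C\sqrt\Lambda\,m+o(1)$.

Substitute these bounds in (\ref{eq:L2}). With $L=C\kappa\Lambda$, we obtain
\[
E\bar g^2\le LD_1,\qquad E\bar N=D+E\bar g^2\le LD_1,\qquad E\{E(|g|\mid\xi)\}^2\le Lm^2.
\]

{\it Step 2: choice of $\xi$.} By the Paley--Zygmund inequality, $E(|g|\mid\xi)\ge m/2$ with probability at least $1/(4L)$. Each of the events
\[
\theta_\xi<\theta/(16L),\qquad\bar g^2>16L^2D_1,\qquad\bar N>16L^2D_1
\]
has probability at most $1/(16L)$ under $\bar\nu$. Choose $\xi$ outside these three events with $E(|g|\mid\xi)\ge m/2$. By Lemma \ref{l:ind},
\[
m/2\le|\bar g|+E(|g-\bar g|\mid\xi)\le4L\{1+20(16L/\theta)^C\}\sqrt{D_1}.
\]
Since $L=C\kappa^2\theta^{-5}$, the theorem follows.
\eop

\subsection{Proofs of Theorems in Section 4}

\pf{Theorem \ref{th:sel}}
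For a unit vector $u$, (C1) gives $W(x-tu)\le W(x)-t\partial_uW(x)+\kappa t^2/2$. Integrating the exponential of this inequality gives $Ee^{t\partial_uW}\le e^{\kappa t^2/2}$. Also $0\le\partial_u^2W\le\kappa$. Apply Bernstein's inequality to each sample mean in (\ref{eq:M0}). For $t\ge1$ and at most a fixed multiple of $n$,
\[
\Pr\{|u^T(\hat M^0-M^0)u|>C(t/n)^{1/2}\}\le Ce^{-t},
\]
where $C$ does not depend on $\theta$.

A union bound over coordinates gives $\max_j|\hat T_j-T_j|\le C_1(\log p/n)^{1/2}$ with probability at least $1-1/p$. By Theorem \ref{th:main}, $T_j=0$ for $j\notin\cA$. By Theorem \ref{th:gap}, $T_j\ge c\delta_j^2$. This proves part 1.

A union bound over a $1/4$-net of the sphere bounds the operator norm of $\hat M^0-M^0$ by $C(p/n)^{1/2}$, with probability at least $1-e^{-p}$. By the choice of $\hat\cS$,
\[
\tr(M^0)-\tr(P_{\hat\cS}M^0)\le\tr\{(P_{\cS_0}-P_{\hat\cS})(M^0-\hat M^0)\}\le2qC(p/n)^{1/2}.
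\]
Theorem \ref{th:gap} gives part 2.
\eop

\begin{lemma}\label{l:one}
Let $x$ be a scalar variable satisfying (C1), with mean $0$ and variance $1$. Let $f:\R\to[0,1]$ be log-concave with $Ef\ge\theta$, and put $\varepsilon=|E(xf)|+|E\{(x^2-1)f\}|$. Then there is $\ell\in[0,1]$ such that $E\{|f-\ell|(1+x^2)\}\le C\varepsilon$, where $C$ depends only on $\kappa$ and $\theta$.
\end{lemma}

\pf{Lemma \ref{l:one}}
Since $EW'=0$, we have $|W'(x)|\le\kappa(1+|x|)$. Together with Chebyshev's inequality, this bounds the density below on $[-4,4]$. A log-concave law with variance one has density at most $1$ and bounded third absolute moment.

By approximation, assume that $f$ is positive, strictly log-concave and vanishes at infinity. By continuity, there is a level $\ell$ such that $\{f\ge\ell\}=[t_1,t_2]$ with $t_1t_2=-1$. By symmetry, assume $t_2\ge1$. Put
\[
d=f-\ell,\qquad P(x)=(x-t_1)(t_2-x)/(t_2-t_1).
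\]
Then $dP\ge0$, and $P$ is a combination of $x$ and $1-x^2$ with coefficients in $[-1,1]$. Hence $E|dP|\le\varepsilon$.

On $[t_1,t_2]$, $P$ is at least half the distance to the nearer endpoint. If $\ell<\theta/2$, then $Ed_+\ge\theta/2$, which forces $\varepsilon\ge c\theta^2$. The claim is then trivial. So let $\ell\ge\theta/2$.

Since $t_2-t_1\ge2$, we have $P\ge1/4$ on $[t_1+1/2,t_1+1]$. So $d(x_0)\le C\varepsilon$ at some point $x_0$ of this interval. The function $\log(f/\ell)$ is concave and vanishes at $t_1$ and $t_2$. Therefore, on $[t_1,t_2]$,
\[
d\le\log(f/\ell)\le C(1+|x|)\log\{f(x_0)/\ell\}\le C\varepsilon(1+|x|).
\]
This controls $d_+$.

The negative part $d_-$ increases away from $[t_1,t_2]$. We have $|P|\ge1$ on $[-4,-3]$, and also on $[3,4]$ if $t_2\le2$. It follows that $d_-\le C\varepsilon$ on $[-2,2]$. Finally,
\[
E\{d_-(x^2-1)\}\le E\{d_+(x^2-1)\}+\varepsilon\le C\varepsilon,
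\]
which controls $d_-$ outside $[-2,2]$.
\eop

\pf{Theorem \ref{th:ind}}
By independence, $T_j^*=0$ for $j\notin\cA$. By independence and (F4), $E(f_h\mid x_j)$ is log-concave. The functions $\partial_jW$ and $\partial_j^2W-(\partial_jW)^2$ depend only on $x_j$, have mean zero and are bounded by $C(1+x_j^2)$. So Lemma \ref{l:one} and (\ref{eq:M0}) give $T_j\le CT_j^*$. Theorem \ref{th:gap} then gives $T_j^*\ge c\delta_j^2$.

Each $x_j$ has exponential tails. The sample means in $T_j^*$ therefore have error at most $C\{(t/n)^{1/2}+t^2/n\}$ with probability at least $1-2e^{-t}$ (Kuchibhotla and Chakrabortty, 2022). Take $t=C\log p$ and argue as for Theorem \ref{th:sel}. This proves part 1.

For part 2, let $\pi_k$, $\gamma_k$ and $\zeta_k$ be the probability of the $k$th slice and the first two moments of $x_j$ in it. Put $\varrho=\sum_k\pi_k\gamma_k^2$, and let $\tau$ be the trace increment. Theorems 2.2 and 2.3 of Yu, Dong and Zhu (2014) apply to independent predictors. For SAVE and directional regression, respectively, they give
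\[
\tau\ge\sum_k\pi_k(1-\zeta_k+\gamma_k^2)^2,\qquad\tau\ge2\sum_k\pi_k(1-\zeta_k)^2+4\varrho^2.
\]
Since $\sum_k\pi_k\zeta_k=1$, either bound implies $\varrho\le\sqrt\tau$ and $\sum_k\pi_k|1-\zeta_k|\le2\sqrt\tau$. Thus $T_j^*\le H(\tau^{1/4}+2\tau^{1/2})$, and part 1 gives $\tau\ge c\delta_j^8$.
\eop

\pf{Theorem \ref{th:low}}
We use a Poisson version of the random polyhedron of Nazarov (2003). Limits are as $\delta\to0$. Let $r=\delta^{-1/2}$ and $s=\lceil c'\delta^{-3}\rceil$ for a small absolute $c'$, so that $r^2/\sqrt s\to0$. Let $\bar\Phi$ be the standard normal tail. Let $\{b_i\}$ be a Poisson process on $\R^s$ whose intensity is the standard normal law divided by $\bar\Phi(r)$. Put
\[
K=\{z:b_i^Tz\le r\sqrt s\mbox{ for all }i\}.
\]
Choose $k$ uniformly from $\{s,\ldots,p\}$. Set $\cA_k=\{1,\ldots,s-1,k\}$ and $Y=1\{X_{\cA_k}\in K\}$.

The number of constraints violated at $z$ is Poisson with mean $\lambda(z)=\bar\Phi(r\sqrt s/|z|)/\bar\Phi(r)$. As a function of $|z|^2/s\in[0.99,1.01]$, $\log\lambda$ is $Cr^2$-Lipschitz and vanishes at $1$. Two independent standard normal points lie in this range and satisfy $|z+z'|^2\le2.1s$, except with probability $Ce^{-cs}$. The mean number of constraints violated at both points is then at most
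\begin{equation}\label{eq:sep}
\bar\Phi(2r/\sqrt{2.1})/\bar\Phi(r)\le e^{-0.45r^2}.
\end{equation}

We first check the conditions on the model. The expected normal measure of $K$ tends to $e^{-1}$. The importance $\delta_j$ is the probability that resampling $z_j$ changes membership in $K$. Let $z'$ be the resampled point. With probability bounded below, $\big||z_{-j}|^2-s\big|\le\sqrt s$, $|z_j|\le1$ and $2\le z_j'\le3$. On this event, consider constraints $b$ whose $j$th coordinate lies in $[1,2]$. Such a constraint is violated at $z'$ but not at $z$ when $b_{-j}^Tz_{-j}$ falls in an interval of length at least $1$, lying within distance $6$ of $r\sqrt s$. Their mean number is at least $cr/\sqrt s$, and they are independent of the event $z\in K$. Thus $E\delta_j\ge cr/\sqrt s\ge2\delta$ if $c'$ is small.

Apply (\ref{eq:sep}) to two independent copies of $(z,z')$. It shows that the measure of $K$ and each $\delta_j$ have variance at most $Ce^{-cr^2}$. By Chebyshev's inequality and a union bound over $s$ coordinates, the conditions hold with probability tending to one.

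We next compare with a simpler experiment. Given the $n$ design points, the numbers of constraints violated only at the $i$th point are independent Poisson variables. By (\ref{eq:sep}), the data are within total variation distance $Cn^2e^{-cr^2}=o(1)$ of an independent sample with
\[
\Pr(Y=1\mid X)=e^{-\lambda_k}.
\]
Here $\lambda_k$ is $\lambda(X_{\cA_k})$, with $|X_{\cA_k}|^2/s$ truncated to $[0.99,1.01]$. We have $|\log(\lambda_k/\lambda_l)|\le Cr^2|x_k^2-x_l^2|/s$ and $E\lambda_k^2\le C$. By comparison with the Poisson counts, the Kullback--Leibler divergence between two values $k$ and $l$ is, per observation, at most
\[
E\{\max(\lambda_k,\lambda_l)\log^2(\lambda_k/\lambda_l)\}\le Cr^4/s^2\le C\delta^4.
\]
By Fano's inequality, the average error probability is at least
\[
1-\frac{Cn\delta^4+\log2}{\log(p-s+1)}-o(1).
\]
This exceeds $2/3$ when $c$ and $\delta_0$ are small. So the error probability is at least $1/2$ for some $(k,K)$ that satisfies the conditions.
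\eop

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Babichev, D. and Bach, F. (2018). Slice inverse regression with score functions. {\it Electron. J. Statist.} 12.

Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\it J. Funct. Anal.} 22.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. {\it Comm. Math. Phys.} 214.

Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. {\it J. R. Statist. Soc. B} 80.

Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. {\it C. R. Math.} 361.

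Cook, R. D. and Weisberg, S. (1991). Discussion of Li (1991). {\it J. Amer. Statist. Assoc.} 86.

Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. {\it Arch. Ration. Mech. Anal.} 161.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. {\it J. Funct. Anal.} 214.

Courtade, T. A. and Fathi, M. (2020). Stability of the Bakry--\'Emery theorem on $\R^n$. {\it J. Funct. Anal.} 279.

De, A., Nadimpalli, S. and Servedio, R. A. (2026). Convex influences. arXiv:2109.03107, journal version of December 2026.

De Philippis, G. and Figalli, A. (2017). Rigidity and stability of Caffarelli's log-concave perturbation theorem. {\it Nonlinear Anal.} 154.

Diakonikolas, I., Kane, D. M. and Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

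Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. {\it Geom. Funct. Anal.} 23.

Huang, D., Tian, S. and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

Janzamin, M., Sedghi, H. and Anandkumar, A. (2014). Score function features for discriminative learning: matrix and tensor framework. arXiv:1412.2863.

Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics. {\it Inf. Inference} 11.

Li, B. and Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. {\it Ann. Statist.} 37.

Li, B. and Wang, S. (2007). On directional regression for dimension reduction. {\it J. Amer. Statist. Assoc.} 102.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. {\it J. Amer. Statist. Assoc.} 86.

Machado, J. M. and Ramos, J. P. G. (2025). Quantitative stability for the Brascamp--Lieb inequality and moment measures. arXiv:2511.22636.

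Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. {\it Invent. Math.} 177.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. {\it Lecture Notes in Math.} 1807.

Vempala, S. (2010). Learning convex concepts from Gaussian distributions with PCA. {\it Proc. 51st IEEE FOCS}.

Xu, M., Chen, M. and Lafferty, J. (2016). Faithful variable screening for high-dimensional convex regression. {\it Ann. Statist.} 44.

Yu, Z., Dong, Y. and Zhu, L.-X. (2014). Trace pursuit: a general framework for model-free variable selection. arXiv preprint; {\it J. Amer. Statist. Assoc.} 111 (2016).
\par}

\end{document}
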